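\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exa}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ad}{\mathbb A}

\begin{document}
\title{\Large\bf Closed-loop solvability in quantum stochastic linear quadratic
control: A corrected theorem with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Wang, Wang and Zhao state that a linear quadratic problem driven by Fermion
Brownian motion is uniquely closed-loop solvable if and only if its quantum
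Riccati equation has a unique weak solution. We show that this is false as
printed, and we give a short proof of a corrected equivalence under the same
hypotheses on the coefficients. Feedbacks are required to be optimal from every
initial time and are compared on adapted states. Solutions are strongly
continuous, have a square-integrable gain, carry two uniquely determined It\^o
correction terms, and are tested against the diffusion inputs that the control
can produce. With the same conventions on feedbacks, continuity and gain, we
determine when the uncorrected equation is solvable, and we recover the original
equivalence for coefficients that do not depend on the driving noise. The main
observation is that an optimal feedback turns the Hessian of the cost into a
multiplication operator in time.

\section{Introduction}

Linear quantum stochastic systems describe open quantum systems driven by noise
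fields. When the cost is quadratic, one wants to generate the optimal control by
a state feedback and to read that feedback off a Riccati equation. Wang, Wang
and Zhao \cite{WWZ} studied this question for Fermion noise, and we work in
their setting.

Let $\mathscr C$ be the von Neumann algebra generated by the Fermion fields
$\Psi(v)$ on the antisymmetric Fock space over $L^2(\mathbb R^+)$, with unit
$\one$ and the vacuum trace. Let $\mathscr C_t$ be generated by the fields with
$v$ supported in $[0,t]$, and let $W(t)=\Psi(\chi_{[0,t]})$. Write
$H=L^2(\mathscr C)$ and $H_t=L^2(\mathscr C_t)$, and let $E_t$ be the orthogonal
projection onto $H_t$. Inner products are linear in the second variable. The
symbols $\mathcal L$, $\mathbb S$, $\mathbb S_+$ denote bounded, bounded
self-adjoint and bounded nonnegative operators, and $K>0$ means that $K$ is
nonnegative and injective.

Fix $0\le t_0<T$ and a separable complex Hilbert space $U$. Functions of time
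are defined on $[t_0,T]$ unless stated otherwise. An operator function belongs
to $L^q$ if it is strongly measurable and its norm belongs to $L^q$. The
subscript $\Ad$ means that the value, or the range, at time $s$ lies in $H_s$
for a.e.\ $s$. Throughout, as in \cite{WWZ},
\begin{equation}\label{data}
\begin{gathered}
A\in L^1_\Ad(\mathcal L(H)),\quad B\in L^2_\Ad(\mathcal L(U;H)),\quad
C\in L^2_\Ad(\mathcal L(H)),\quad D\in L^\infty_\Ad(\mathcal L(U;H)),\\
M\in L^1_\Ad(\mathbb S_+(H)),\quad R\in L^\infty(\mathbb S_+(U)),\quad
G\in\mathbb S_+(H_T).
\end{gathered}
\end{equation}
An \emph{initial pair} is a pair $(t,\xi)$ with $t\in[t_0,T]$ and $\xi\in H_t$.
For $u\in L^2([t,T];U)$, the state and the cost are given by
\begin{gather}
dx=(Ax+Bu)\,ds+(Cx+Du)\,dW\ \text{ in }[t,T],\qquad x(t)=\xi,\label{state}\\
\mathcal J(t,\xi;u)=\frac12\Big\{\ip{Gx(T)}{x(T)}
+\int_t^T\big(\ip{Mx}{x}+\ip{Ru}{u}\big)ds\Big\}.\label{cost}
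\end{gather}
We call $(x,u)$ an \emph{admissible pair} on $[t,T]$.

\medskip\noindent\textbf{Problem (QSLQ).} For each initial pair, find a control
attaining $V(t,\xi):=\inf_u\mathcal J(t,\xi;u)$.
\medskip

The quantum Riccati equation of \cite{WWZ} is
\begin{equation}\label{ric}
\begin{gathered}
\frac{dP}{dt}=-PA-A^*P-C^*PC-M+L^*K^{-1}L,\qquad P(T)=G,\\
K=R+D^*PD,\qquad L=B^*P+D^*PC.
\end{gathered}
\end{equation}
It is tested against the processes
\begin{equation}\label{test}
dz=(Az+\mu)\,ds+(Cz+\nu)\,dW\ \text{ in }[t,T],\qquad z(t)=\xi .
\end{equation}
A weak solution in the sense of \cite[Definition 1.3]{WWZ} is an adapted,
self-adjoint, norm-continuous $P$ such that $K>0$ a.e.\ and, for all initial
pairs and all $\mu,\nu\in L^2_\Ad(H)$,
\begin{equation}\label{weak}
\begin{aligned}
&\ip{Gz(T)}{z(T)}+\int_t^T\big\{\ip{Mz}{z}-\ip{K^{-1}Lz}{Lz}\big\}ds\\
&\qquad=\ip{P(t)\xi}{\xi}
+\int_t^T\big\{2\re\ip{Pz}{\mu}+2\re\ip{PCz}{\nu}+\ip{P\nu}{\nu}\big\}ds .
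\end{aligned}
\end{equation}
(The identity is written there in the equivalent polarized form. The requirement
that $K^{-1}$ be closed and densely defined follows from $K>0$.) Theorem 1.1 of
\cite{WWZ} asserts that exactly one feedback is optimal from time $t_0$ if and
only if there is exactly one weak solution, that this feedback is $-K^{-1}L$,
and that $V(t_0,\xi)=\frac12\ip{P(t_0)\xi}{\xi}$.

\emph{That statement is false, so it cannot be proved as printed.} Its ``if''
part fails already when $R=1$ and all other data vanish (Example
\ref{ex:literal}). More seriously, in Example \ref{ex:main} one nonzero feedback
generates the unique optimal control from every initial pair, while $L$ in
\eqref{ric} is zero for every $P$ and \eqref{weak} has no solution. We therefore
keep \eqref{data} and amend the definitions. The Appendix gives an example for
each amendment.

\begin{defn}\label{def:fb}
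A \emph{feedback operator} is a function $\Theta\in L^2(\mathcal L(H;U))$. Two
of them are identified if they agree on $H_s$ for a.e.\ $s$. It is
\emph{optimal} if the closed-loop control $u=\Theta x$ is optimal for every
initial pair. Problem (QSLQ) is \emph{uniquely closed-loop solvable} if there is
exactly one optimal feedback operator.
\end{defn}

\begin{defn}\label{def:sol}
Let $P:[t_0,T]\to\mathbb S(H)$ be strongly continuous with $P(s)=E_sP(s)E_s$.
Let $\Lambda\in L^2(\mathcal L(H;U))$ with $\Lambda(s)=\Lambda(s)E_s$, and let
$N\in L^\infty(\mathbb S(U))$. Put
\begin{equation}\label{KL}
K=R+D^*PD+N,\qquad L=B^*P+D^*PC+\Lambda .
\end{equation}
The triple $(P,\Lambda,N)$ is \emph{regular} if there is a feedback operator
$\Theta$, its \emph{gain}, such that $K(s)>0$ and $L(s)=-K(s)\Theta(s)$ on $H_s$
for a.e.\ $s$.
\begin{description}
\item[(i)] A regular triple is a \emph{relaxed solution} of \eqref{ric} if, for
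all initial pairs, all $\mu\in L^2_\Ad(H)$ and all $u\in L^2(U)$, identity
\eqref{weak} holds with $K,L$ from \eqref{KL}, with $\nu=Du$, and with
\begin{equation}\label{corr}
\int_t^T\big\{2\re\ip{\Lambda z}{u}+\ip{Nu}{u}\big\}ds
\end{equation}
added to its right-hand side.
\item[(ii)] $P$ is a \emph{regular weak solution} of \eqref{ric} if $(P,0,0)$ is
regular and \eqref{weak} holds unchanged for all initial pairs and all
$\mu,\nu\in L^2_\Ad(H)$.
\end{description}
\end{defn}

The corrected theorem reads as follows.

\begin{thm}\label{main}
Assume \eqref{data}. Problem (QSLQ) is uniquely closed-loop solvable in the
sense of Definition \ref{def:fb} if and only if \eqref{ric} has a relaxed
solution $(P,\Lambda,N)$. That solution is then unique and, with $K,L$ from
\eqref{KL}, the optimal feedback operator and the value function are
\begin{equation}\label{formulas}
\Theta=-K^{-1}L,\qquad V(t,\xi)=\tfrac12\ip{P(t)\xi}{\xi}.
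\end{equation}
\end{thm}

We call $P$ the \emph{value operator}. The second theorem says what remains true
of the uncorrected equation. We say that $P$ \emph{has no martingale part} if
there is $F\in L^1(\mathbb S(H))$ such that
\begin{equation}\label{ito}
\ip{Pz}{z}\Big|_t^T=\int_t^T\big\{\ip{Fz}{z}+2\re\ip{Pz}{f}+\ip{Pg}{g}\big\}ds
\end{equation}
whenever $t\in[t_0,T]$, $z(t)\in H_t$ and $dz=f\,ds+g\,dW$ with
$f\in L^1_\Ad(H)$, $g\in L^2_\Ad(H)$.

Let $\mathcal F_{r,s}$ be the closure in $H$ of the unital algebra generated by
the increments of $W$ in $[r,s]$. Multiplication identifies
$H_r\otimes\mathcal F_{r,s}$ with $H_s$, because the ordered monomials in the
fields of a real orthonormal basis form an orthonormal basis. Put
$\mathcal F=\mathcal F_{t_0,T}$, and let $\pi_s$ be its projection onto
$\mathcal F_{t_0,s}$. The data are \emph{noise-free} if $U=U_0\otimes\mathcal F$
and, on $U$ and $H_T=H_{t_0}\otimes\mathcal F$, each of $A,B,C,D,M$ has the form
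$X(s)\otimes\pi_s$, while $R=R_0(s)\otimes I$ and $G=G_0\otimes I$. This is the
Fermion counterpart of deterministic coefficients.

\begin{thm}\label{second}
Assume \eqref{data}.
\begin{description}
\item[(i)] Equation \eqref{ric} has a regular weak solution if and only if
Problem (QSLQ) is uniquely closed-loop solvable and its value operator has no
martingale part. The solution is then unique, and \eqref{formulas} holds with
$K,L$ from \eqref{ric}.
\item[(ii)] For noise-free data, Problem (QSLQ) is uniquely closed-loop solvable
if and only if \eqref{ric} has a unique regular weak solution.
\end{description}
\end{thm}

For classical noise, the link between closed-loop solvability and regular
solutions, including the $L^2$ condition on the gain, is found in Sun, Li and
Yong \cite{SLY} and, in Hilbert space with strong continuity, in L\"u \cite{Lu}.
The substitution $u=\Theta x+v$ is standard in those papers. The argument of
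\cite{WWZ} follows L\"u and Zhang \cite{LZ} and inverts the closed-loop flow.
L\"u and Wang \cite{LW} avoid the inversion by solving a backward stochastic
Lyapunov equation, and their feedbacks are optimal from every initial time.

The closest work is that of Wei and Yong \cite{WY}, on operator coefficients
and classical noise. They point out that the usual It\^o formula fails for
quadratic forms of such operators \cite[Example 1.1]{WY}, and they replace $P$
by a triple with separate mixed and quadratic diffusion terms. Our main
counterexample and our terms $\Lambda,N$ reflect the same phenomenon. Their
Riccati characterization rests on a transposition theory for backward equations,
and it requires diffusion compatibility conditions and a uniformly positive
effective control weight. Theorem \ref{main} needs none of these. A Riccati
equation with a modified coefficient also appears in Staffans' work \cite{St} on
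deterministic well-posed systems.

Three points make the proof short.
\begin{itemize}
\item $P$ is defined directly as the closed-loop cost. No maximum principle,
backward equation, inverse flow or finite-rank approximation is used.
\item Deviations from an optimal feedback before and after any given time are
orthogonal for the cost. This alone produces $K$ and the completed square,
without an It\^o formula for $P$.
\item Injectivity of $K$ follows from a rank-one change of the feedback, without
a measurable selection theorem.
\end{itemize}

Section \ref{s:pre} contains three elementary lemmas, and Section \ref{s:square}
completes the square. Section \ref{s:main} proves the two theorems. The
counterexamples are in the Appendix.

\section{Preliminaries}\label{s:pre}

We use the following basic facts about the It\^o--Clifford integral \cite{BSW}.
The space $H$ is separable, $H_0=\mathbb C\one$, and $t\mapsto E_t$ is strongly
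continuous. (Indeed $H$ is the Fock space, and $E_t$ is the second quantization
of multiplication by $\chi_{[0,t]}$.) For $g\in L^2_\Ad(H)$,
\begin{equation}\label{iso}
\int_t^s g\,dW\in H_s\ominus H_t,\qquad
\Big\|\int_t^s g\,dW\Big\|^2=\int_t^s\|g\|^2d\sigma .
\end{equation}
Below, $\mathcal C$ denotes a constant and $\omega$ a nondecreasing function
with $\omega(0+)=0$. Both may change from line to line, but they do not depend
on the subinterval under consideration.

\begin{lem}\label{l:sde}
For $\mu\in L^1_\Ad(H)$ and $\nu\in L^2_\Ad(H)$, equation \eqref{test} has a
unique adapted continuous solution, and
\[
\sup_{[t,s]}\|z\|\le\mathcal C\big(\|\xi\|+\|\mu\|_{L^1(t,s)}+\|\nu\|_{L^2(t,s)}\big).
\]
If $\nu=0$, then
$\|z(s)-\xi-\int_t^s\mu\,d\sigma\|\le\omega(s-t)\big(\|\xi\|+\|\mu\|_{L^1(t,s)}\big)$.
\end{lem}

\begin{proof}
By \eqref{iso}, the map $z\mapsto\int_t^\cdot Az\,d\sigma+\int_t^\cdot Cz\,dW$
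on adapted continuous functions on $[t,s]$ has norm at most
$\|A\|_{L^1(t,s)}+\|C\|_{L^2(t,s)}\le\omega(s-t)$. The contraction principle on
finitely many short intervals gives the first assertion. The same norm bound
then gives the second.
\end{proof}

The lemma also applies with $A+B\Theta$ and $C+D\Theta$ in place of $A$ and $C$,
for any feedback operator $\Theta$. The next lemma is a case of von Neumann's
description of decomposable operators.

\begin{lem}\label{l:mult}
Let $\mathbf K\in\mathbb S_+(L^2(U))$ commute with multiplication by
$\chi_{[t_0,s]}$ for every $s$. Then $\mathbf K$ is multiplication by some
$K\in L^\infty(\mathbb S_+(U))$. If $\mathbf K$ is injective, then $K(s)>0$ for
a.e.\ $s$.
\end{lem}

\begin{proof}
Regard $a\in U$ as a constant function. For every interval $I$ we have
$\mathbf K(\chi_Ia)=\chi_I\mathbf Ka$, and hence
\[
\int_I\|(\mathbf Ka)(s)\|^2ds\le\|\mathbf K\|^2\|a\|^2|I|,\qquad
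\int_I\ip{(\mathbf Ka)(s)}{a}\,ds\ge0 .
\]
Let $a$ range over a countable dense $\mathbb Q(i)$-subspace of $U$. For $s$
outside one null set, the map $a\mapsto(\mathbf Ka)(s)$ is $\mathbb Q(i)$-linear,
nonnegative and bounded by $\|\mathbf K\|$. It extends to
$K(s)\in\mathbb S_+(U)$. Multiplication by $K$ agrees with $\mathbf K$ on step
functions, hence everywhere.

The projection onto $\ker K(s)$ is the strong limit $\Pi(s)=\lim_ne^{-nK(s)}$,
so it is strongly measurable, and $\mathbf K(\Pi(\cdot)a)=0$. If $\mathbf K$ is
injective, then $\Pi(\cdot)a=0$ a.e.\ for each of our countably many $a$. Thus
$\Pi=0$ a.e.
\end{proof}

\begin{lem}\label{l:point}
Let $\varphi_s:H_s\times U\to\mathbb R$ be continuous for a.e.\ $s$. Suppose
that, for every $t$ and every admissible pair on $[t,T]$, the function
$\varphi_s(x(s),u(s))$ is integrable on $[t,T]$ with integral zero. Then
$\varphi_s=0$ for a.e.\ $s$.
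\end{lem}

\begin{proof}
An admissible pair stays admissible on each $[r,T]\subset[t,T]$.
Differentiating in $r$ shows that the integrand vanishes a.e. Let $t$ be
rational, let $e$ and $a$ range over countable dense subsets of $H$ and $U$, and
let $x^t$ be the state from $(t,E_te)$ with $u\equiv a$. For $s>t_0$ outside one
null set, $\varphi_s(x^t(s),a)=0$ for all these choices with $t<s$. For fixed
$e,a$ the states $x^t$ are uniformly bounded, so \eqref{state} and \eqref{iso}
give $x^t(s)\to E_se$ as $t\uparrow s$. Hence $\varphi_s(E_se,a)=0$, and these
points are dense in $H_s\times U$.
\end{proof}

\section{Completion of squares for Problem (QSLQ)}\label{s:square}

Both sides of Theorem \ref{main} will be compared with the identity
\begin{equation}\label{square}
2\mathcal J(t,\xi;u)=\ip{P(t)\xi}{\xi}+\int_t^T\ip{K(u-\Theta x)}{u-\Theta x}\,ds
\qquad\text{for all }(t,\xi)\text{ and }u.
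\end{equation}
Put $\ell(x,u)=\ip{K(u-\Theta x)}{u-\Theta x}-\ip{Mx}{x}-\ip{Ru}{u}$. If
\eqref{square} holds, then $P(T)=G$ on $H_T$. Subtracting \eqref{square} at two
times $r\le s$ shows that every admissible pair satisfies
\begin{equation}\label{local}
\ip{Px}{x}\Big|_r^s=\int_r^s\ell(x,u)\,d\sigma .
\end{equation}

\begin{prop}\label{p:square}
Let $\Theta$ be an optimal feedback operator. Then \eqref{square} holds for some
$K\in L^\infty(\mathbb S_+(U))$ and some strongly continuous
$P:[t_0,T]\to\mathbb S_+(H)$ with $P(t)=E_tP(t)E_t$.
\end{prop}

\begin{proof}
\textbf{Step 1.} We split the cost. By Lemma \ref{l:sde}, for $\xi\in H_t$ and
$v\in L^2([t,T];U)$ there is exactly one admissible pair $w(t,\xi,v)=(x,u)$ with
$x(t)=\xi$ and $u=\Theta x+v$. It is linear and bounded in $(\xi,v)$, uniformly
in $t$, and every admissible pair has this form. Let $q_t$ be the Hermitian form
on admissible pairs on $[t,T]$ whose quadratic form is $2\mathcal J$. By
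optimality, the cost of $w(t,\xi,0)+\lambda w(t,0,v)$, $\lambda\in\mathbb C$, is
least at $\lambda=0$. Therefore
\begin{equation}\label{orth}
q_t\big(w(t,\xi,0),w(t,0,v)\big)=0 .
\end{equation}
Define uniformly bounded operators $P(t)\in\mathbb S_+(H)$, and
$\mathbf K\in\mathbb S_+(L^2(U))$, by
\begin{align*}
\ip{P(t)\xi_1}{\xi_2}&=q_t\big(w(t,E_t\xi_1,0),w(t,E_t\xi_2,0)\big),\\
\ip{\mathbf Kv_1}{v_2}&=q_{t_0}\big(w(t_0,0,v_1),w(t_0,0,v_2)\big).
\end{align*}
If $v$ vanishes before $t$, then so does $w(t_0,0,v)$. Extending $v=u-\Theta x$
by zero, we thus obtain from \eqref{orth}
\[
2\mathcal J(t,\xi;u)=\ip{P(t)\xi}{\xi}+\ip{\mathbf Kv}{v}.
\]

\textbf{Step 2.} We show that $\mathbf K$ is a multiplication operator. Let
$v_1$ vanish after $s$, and let $v_2$ vanish before $s$. The pair $w(t_0,0,v_2)$
is zero before $s$. After $s$, the pair $w(t_0,0,v_1)=(x_1,u_1)$ is the
closed-loop pair from $(s,x_1(s))$. By \eqref{orth} at time $s$,
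\[
\ip{\mathbf Kv_1}{v_2}=q_s\big(w(s,x_1(s),0),w(s,0,v_2)\big)=0 .
\]
So the self-adjoint operator $\mathbf K$ commutes with $\chi_{[t_0,s]}$, and
Lemma \ref{l:mult} gives \eqref{square}.

\textbf{Step 3.} We prove continuity. Let $t\le s$, let $\xi\in H_t$ be a unit
vector, and let $x$ be the state from $(t,\xi)$ with $u=0$. By Lemma
\ref{l:sde}, both $\|x(s)-\xi\|$ and $\int_t^s|\ell(x,0)|\,d\sigma$ are at most
$\omega(s-t)$. Hence \eqref{local} yields
\[
\|P(t)-E_tP(s)E_t\|\le\omega(s-t).
\]
On $[s-\delta,s]\cap[t_0,T]$, the function $P$ is therefore within
$\omega(\delta)$ of the strongly continuous function $t\mapsto E_tP(s)E_t$. For
every $\delta>0$, each point of $[t_0,T]$ has a relative neighbourhood of this
form. So $P$ is strongly continuous.
\end{proof}

\begin{prop}\label{p:ric}
A regular triple with gain $\Theta$ is a relaxed solution if and only if it
satisfies \eqref{square}.
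\end{prop}

\begin{proof}
By Lemma \ref{l:sde}, all terms of \eqref{weak} and \eqref{corr} are continuous
in $\mu$ for the $L^1$ norm. So we may allow $\mu\in L^1_\Ad(H)$ in both parts
of Definition \ref{def:sol}. Write $\mu=Bu+\rho$ and $\nu=Du$. By \eqref{KL} and
$Lz=-K\Theta z$, the identity defining a relaxed solution becomes
\begin{equation}\label{drift}
\ip{Gz(T)}{z(T)}-\ip{P(t)\xi}{\xi}=\int_t^T\big\{\ell(z,u)+2\re\ip{Pz}{\rho}\big\}ds .
\end{equation}
For $\rho=0$ this is \eqref{square}.

Conversely, assume \eqref{square} and fix $t,\xi,u,\rho$. For
$[r,s]\subset[t,T]$, let $x$ be the state from $(r,z(r))$ with control $u$. Put
$y=z-x$ and $\varepsilon=\int_r^s\|\rho\|\,d\sigma$, so that
$\varepsilon\le\omega(s-r)$. Lemma \ref{l:sde} gives
\[
\sup_{[r,s]}\|y\|\le\mathcal C\varepsilon,\qquad
\Big\|y(s)-\int_r^s\rho\,d\sigma\Big\|\le\omega(s-r)\,\varepsilon .
\]
The first bound implies
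\[
\int_r^s|\ell(z,u)-\ell(x,u)|\,d\sigma
\le\mathcal C\varepsilon\int_r^s\big(\|M\|+\|\Theta\|^2+\|u\|^2\big)d\sigma
\le\omega(s-r)\,\varepsilon .
\]
At time $s$ we have $\ip{Pz}{z}-\ip{Px}{x}=2\re\ip{Pz}{y}-\ip{Py}{y}$. Since
$Pz$ is uniformly continuous, this differs from
$2\re\int_r^s\ip{Pz}{\rho}\,d\sigma$ by at most $\omega(s-r)\varepsilon$.
Together with \eqref{local} for $x$, these estimates give
\[
\bigg|\ip{Pz}{z}\Big|_r^s-\int_r^s\big\{\ell(z,u)+2\re\ip{Pz}{\rho}\big\}d\sigma\bigg|
\le\omega(s-r)\int_r^s\|\rho\|\,d\sigma .
\]
Summing over a partition of $[t,T]$ and letting the mesh tend to zero proves
\eqref{drift}.
\end{proof}

\section{The main result}\label{s:main}

\subsection{Proof of the Necessity of Theorem \ref{main}}

Let $\Theta$ be the unique optimal feedback operator, and take $P,K$ from
Proposition \ref{p:square}. Suppose that $v\in L^2(U)$ and $Kv=0$ a.e. Put
\begin{equation}\label{rankone}
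\Theta'(s)\zeta=\Theta(s)\zeta+\ip{\one}{\zeta}\,v(s).
\end{equation}
Along its closed-loop pairs $K(u-\Theta x)=0$, so $\Theta'$ is optimal by
\eqref{square}. Since $\one\in H_s$, uniqueness forces $v=0$. By Lemma
\ref{l:mult}, $K>0$ a.e. Now set
\[
N=K-R-D^*PD,\qquad \Lambda(s)=-(K\Theta+B^*P+D^*PC)(s)\,E_s .
\]
By \eqref{data}, $N\in L^\infty$ and $\Lambda\in L^2$. The triple
$(P,\Lambda,N)$ is regular with gain $\Theta$, and it is a relaxed solution by
Proposition \ref{p:ric}. \qed

\subsection{Proof of the Sufficiency of Theorem \ref{main}}

Let $(P,\Lambda,N)$ be a relaxed solution with gain $\Theta$. It satisfies
\eqref{square} by Proposition \ref{p:ric}. Since $K\ge0$, the feedback $\Theta$
is optimal and \eqref{formulas} holds.

Let $(P',K',\Theta')$ also satisfy \eqref{square}, and come either from a second
relaxed solution or, by Proposition \ref{p:square}, from a second optimal
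feedback operator. Both $P$ and $P'$ represent $2V$, so $P'=P$. By Lemma
\ref{l:point}, for a.e.\ $s$,
\[
\ip{K(a-\Theta\zeta)}{a-\Theta\zeta}=\ip{K'(a-\Theta'\zeta)}{a-\Theta'\zeta},
\qquad \zeta\in H_s,\ a\in U .
\]
Taking $\zeta=0$ gives $K'=K$. Taking $a=\Theta'\zeta$ and using $K>0$ gives
$\Theta'=\Theta$ on $H_s$. Thus the optimal feedback operator is unique. So is
the relaxed solution, because $P,K,\Theta$ determine $N$ and $\Lambda$. \qed

\begin{rem}
The only feedback constructed in the proof is \eqref{rankone}. Theorem
\ref{main} therefore remains true if all feedback operators are required to be
measurable in operator norm.
\end{rem}

\subsection{Proof of Theorem \ref{second}}

\textbf{(i)} Suppose that $(P,0,0)$ is regular with gain $\Theta$ and that
$P(T)=G$ on $H_T$. The substitution $f=Az+\mu$, $g=Cz+\nu$ shows that
\eqref{weak} is the same as \eqref{ito} with $F$ equal to
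\[
F_0:=\Theta^*K\Theta-M-PA-A^*P-C^*PC .
\]
If $P$ is a regular weak solution, then $(P,0,0)$ is a relaxed solution. Theorem
\ref{main} gives unique closed-loop solvability, uniqueness of $P$ and
\eqref{formulas}, and \eqref{ito} holds with $F=F_0$.

Conversely, let $(P,\Lambda,N)$ be the relaxed solution and assume \eqref{ito}.
Compare \eqref{ito} with \eqref{local} along admissible pairs. Lemma
\ref{l:point} gives, for a.e.\ $s$ and all $(\zeta,a)\in H_s\times U$,
\[
\ell(\zeta,a)=\ip{F\zeta}{\zeta}+2\re\ip{P\zeta}{A\zeta+Ba}
+\ip{P(C\zeta+Da)}{C\zeta+Da}.
\]
By \eqref{KL}, this says that
$\ip{(F_0-F)\zeta}{\zeta}+2\re\ip{\Lambda\zeta}{a}+\ip{Na}{a}=0$. Hence $N=0$,
$\Lambda=0$, and $F=F_0$ as forms on $H_s$. So $P$ is a regular weak solution.

\medskip\noindent\textbf{(ii)} Let the data be noise-free and the problem
uniquely closed-loop solvable. By (i), it suffices to prove \eqref{ito} for the
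value operator.

\textbf{Step 1.} Fix $t$ and a unitary $O$ on $\mathcal F_{t_0,t}$. Let it act
on $H_T$ and on $U$ through
$\mathcal F=\mathcal F_{t_0,t}\otimes\mathcal F_{t,T}$. It commutes with $G$,
and with $E_s$ and the coefficients at times $s\ge t$. It also commutes with
right multiplication by increments of $W$ in $[t,T]$, hence with stochastic
integration there. So $O$ permutes the admissible pairs on $[t,T]$ and preserves
their cost, whence $V(t,O\xi)=V(t,\xi)$. Thus $P(t)$ commutes on
$H_t=H_{t_0}\otimes\mathcal F_{t_0,t}$ with every $I\otimes O$. It follows that
$P(t)=p(t)\otimes\pi_t$ for some $p(t)\in\mathbb S(H_{t_0})$.

\textbf{Step 2.} Let $\xi\in H_{t_0}$ be a unit vector, and let $x$ be the state
from $(t,\xi)$ with $u=0$. Put $\alpha=\int_t^sAx\,d\sigma$ and
$\beta=\int_t^sCx\,dW$. Since $P(s)\xi\in H_{t_0}$ is orthogonal to $\beta$,
\eqref{local} gives
\[
\ip{(p(s)-p(t))\xi}{\xi}=\int_t^s\ell(x,0)\,d\sigma-2\re\ip{P(s)\xi}{\alpha}
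-\ip{P(s)(\alpha+\beta)}{\alpha+\beta}.
\]
Hence $\hat p:=p\otimes I\in\mathbb S(H_T)$ satisfies
\[
\|\hat p(s)-\hat p(t)\|\le\mathcal C\int_t^s
\big(\|A\|+\|C\|^2+\|M\|+\|\Theta\|^2\big)d\sigma .
\]
Differentiate $\hat p(\cdot)\zeta$ for $\zeta$ in a countable dense
$\mathbb Q(i)$-subspace, and extend as in Lemma \ref{l:mult}. This gives
$F\in L^1(\mathbb S(H_T))$ with
$\hat p(s)\zeta-\hat p(t)\zeta=\int_t^sF\zeta\,d\sigma$ for all $\zeta\in H_T$.

\textbf{Step 3.} For adapted processes $dz_i=f_i\,ds+g_i\,dW$ one has
\begin{equation}\label{product}
d\ip{z_1}{z_2}=\big\{\ip{f_1}{z_2}+\ip{z_1}{f_2}+\ip{g_1}{g_2}\big\}ds .
\end{equation}
To see this, expand the inner product and use \eqref{iso}, noting that
$f_i(\sigma)$ is orthogonal to stochastic integrals over $[\sigma,s]$. Now let
$dz=f\,ds+g\,dW$. Each $\hat p(r)$ preserves adaptedness and commutes with
stochastic integration on $[t_0,T]$. Applying \eqref{product} to $\hat p(r)z$
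and $z$, we get
\[
\ip{\hat pz}{z}\Big|_r^s=\int_r^s\big\{\ip{F(\sigma)z(s)}{z(s)}
+2\re\ip{\hat p(r)z}{f}+\ip{\hat p(r)g}{g}\big\}d\sigma .
\]
Sum over a partition of $[t,T]$ and let the mesh tend to zero. Since
$\hat p(\sigma)=P(\sigma)$ on $H_\sigma$, dominated convergence gives
\eqref{ito}. \qed

\begin{rem}\label{r:mart}
Suppose that the value operator satisfies \eqref{ito} with
$2\re\ip{Zz}{g}+\ip{Qg}{g}$ added to the integrand, where
$Z\in L^2(\mathcal L(H))$ and $Q\in L^\infty(\mathbb S(H))$. The comparison in
(i) then gives $N=D^*QD$ and $\Lambda=D^*(Z+QC)$ on $H_s$. So $\Lambda$ and $N$
describe the martingale part of $P$ as seen by the control. They exist even when
$Z$ and $Q$ do not (Example \ref{ex:nu}).
\end{rem}

\section{Appendix: Counterexamples}

In all examples $t_0=0$ and $T=1$, and the data that are not specified are zero.

\begin{exa}[The correction terms are needed]\label{ex:main}
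Let $U=\mathbb C$, $R=1$, $Du=u\one$ and $G=\ip{\phi}{\cdot}\phi$, where
$\phi=\one+W(1)$. By \eqref{iso}, $y=\ip{\phi}{x}$ satisfies $y'=u$. With
$p(s)=1/(2-s)$ we have $(p|y|^2)'+|u|^2=|u+py|^2$, so
\[
2\mathcal J(t,\xi;u)=p(t)|\ip{\phi}{\xi}|^2+\int_t^1|u+p\ip{\phi}{x}|^2ds .
\]
Thus $\Theta=-p\ip{\phi}{\cdot}$ generates the unique optimal control from every
initial pair. By Proposition \ref{p:ric}, the triple $P=pE_sGE_s$,
$\Lambda=p\ip{E_s\phi}{\cdot}$, $N=-p$ is a relaxed solution, so the problem is
uniquely closed-loop solvable.

However, $B=C=0$, so $L$ in \eqref{ric} vanishes for every $P$. If some $P$ with
$K>0$ satisfied \eqref{weak}, then $\mu=0$ and $\nu=Du$ would give
\[
2\mathcal J(0,\one;u)=\ip{P(0)\one}{\one}+\int_0^1K|u|^2ds ,
\]
and $u=0$ would be optimal. But $2\mathcal J(0,\one;0)=1$ and
$2\mathcal J(0,\one;-\frac12)=\frac12$. Hence \eqref{ric} has no weak solution,
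whatever continuity is required. In \cite{WWZ} the martingale part is lost in
Step 3 of Section 4.2, where the identity $\Pi=P(C+D\Theta)$ is asserted.
\end{exa}

\begin{exa}[The notion of uniqueness]\label{ex:literal}
Let $U=\mathbb C$ and $R=1$. Then $P=0$ is a weak solution in the sense of
\cite{WWZ}, and $\mu=\nu=0$ in \eqref{weak} shows that it is the only one.
States starting at time $0$ are constant multiples of $\one$. So all the
feedbacks $\lambda\ip{W(s)}{\cdot}$, $\lambda\in\mathbb C$, generate the optimal
control $u=0$ from time $0$, although they differ on $H_s$ for $s>0$. This
contradicts \cite[Theorem 1.1]{WWZ}, and also the density of reachable states
claimed in \cite[Lemma 2.4]{WWZ}. It is the reason for requiring optimality from
all initial times.

The identification in Definition \ref{def:fb} is needed as well. For any data
and any $a\in U$, adding $\ip{W(T+1)-W(T)}{\cdot}\,a$ to a feedback changes no
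closed-loop pair.
\end{exa}

\begin{exa}[Continuity and the gain]\label{ex:gain}
Take the noise-free data $U=H_1$, $B(s)=E_s$, $G=I$ and $R(s)=r(s)I$, where $r$
is bounded and a.e.\ positive and $1/r\in L^1$. Put
$p(t)=(1+\int_t^1r^{-1}ds)^{-1}$. Then $p'=p^2/r$, and by \eqref{product} the
function $P(s)=p(s)E_s$ satisfies \eqref{weak}, with $K>0$ and
$K^{-1}L=(p/r)E_s$.

For $r=1$ this solution is regular, so the problem is uniquely closed-loop
solvable. Its value operator is not norm continuous, since $\|E_s-E_t\|=1$ for
$s\ne t$.

For $r(s)=\sqrt{1-s}$ the gain is not in $L^2$, and there is no optimal control
from $(0,\one)$. Indeed, one would satisfy $r(s)u(s)+E_sx(1)=0$, so that
$\ip{\one}{u(s)}=-\ip{\one}{x(1)}/r(s)$. As $1/r\notin L^2$, both inner products
would vanish. This contradicts $\ip{\one}{x(1)}=1+\int_0^1\ip{\one}{u}\,ds$.
\end{exa}

\begin{exa}[The restriction to $\nu=Du$]\label{ex:nu}
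Let $U=\mathbb C$, $R=1$ and $G=I+S$. Here
$S\int_0^1g(s)\,dW=\int_0^1g(1-s)\,dW$ for scalar $g$, and $S=0$ on the
orthogonal complement of these integrals. Then $G\ge0$, $L=0$, and
$(E_sGE_s,0,0)$ is the relaxed solution.

Suppose that \eqref{weak} held for all $\nu$ after adding
$2\re\ip{Zz}{\nu}+\ip{Q\nu}{\nu}$ to the last integrand, with $Z,Q$ as in Remark
\ref{r:mart}. Take $t=0$, $\xi=0$, $\mu=0$, and let $z_1,z_2$ correspond to
\[
\nu_1=h^{-1/2}\chi_{[1/2-h,\,1/2]}\one,\qquad
\nu_2=h^{-1/2}\chi_{[1/2,\,1/2+h]}\one .
\]
The supports overlap only at one point, $z_2=0$ on the support of $\nu_1$, and
$\|z_1\|\le1$. The polarized identity therefore gives
\[
1=\ip{Gz_1(1)}{z_2(1)}=\int_{1/2}^{1/2+h}\ip{Zz_1}{\nu_2}\,ds
\le\|Z\|_{L^2(1/2,\,1/2+h)},
\]
which is false for small $h$. This example is in the spirit of the
non-representable operator martingale of Journ\'e and Meyer \cite{JM}.
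\end{exa}

\end{document}
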